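# Linear Regression, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchibhotla, Brown, Buja and Cai (2019) build a model-free theory of ordinary least squares (OLS) on one deterministic inequality. It bounds the estimation error from both sides and controls the remainder in the linear representation. How little is needed to prove it? We observe that, in suitable coordinates, it is a sum of $d$ one-dimensional statements, each a bound on the reciprocal of a number near 1. This proves the full theorem without the triangle inequality and rearrangement steps of earlier proofs, and it identifies the best constants for every nonsingular design.

The original proof is already short, so this saving is modest. A larger saving is possible in the step that turns the inequality into rates valid for all submodels. We prove those rates, under the same hypotheses and with a smaller leading constant, from Bernstein's inequality for bounded variables and a standard covering argument.

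## 1. Introduction

Least squares can be applied to any data set, whether or not a linear model generated it, and much of its theory is just as general. Take arbitrary observations $(X_1,Y_1),\ldots,(X_n,Y_n)\in\mathbb R^d\times\mathbb R$, and let $\hat\beta$ be any minimizer of $\theta\mapsto\sum_i(Y_i-X_i^\top\theta)^2$. Setting the gradient to zero gives the normal equations

$$
\hat\Sigma\hat\beta=\hat\Gamma,\qquad\text{where}\quad \hat\Sigma:=\frac1n\sum_{i=1}^nX_iX_i^\top,\quad \hat\Gamma:=\frac1n\sum_{i=1}^nX_iY_i. \tag{1}
$$

The main theorem of Kuchibhotla, Brown, Buja and Cai (2019, Theorem 2.1), a paper we refer to as KBBC, compares $\hat\beta-\beta$ with the average

$$
\psi:=\Sigma^{-1}(\hat\Gamma-\hat\Sigma\beta)=\frac1n\sum_{i=1}^n\Sigma^{-1}X_i(Y_i-X_i^\top\beta),
$$

for an arbitrary target $\beta$ and reference matrix $\Sigma$.

**Why is one coordinate enough?** With a single covariate, (1) says that $\hat\beta-\beta=\psi/\lambda$, where $\lambda=\hat\Sigma/\Sigma$. The theorem then only records where $1/\lambda$ lies when $\lambda$ is near 1. In any dimension, a change of variables makes $\Sigma$ the identity and $\hat\Sigma$ diagonal, and the problem separates into $d$ copies of this case.

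**Organization of the paper.** Section 2 contains the complete proof of the main theorem and compares it with earlier arguments. Section 3 treats variable selection. Section 4 states the rates for independent observations, which are proved in Appendix A. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm, $\|x\|_A:=\|A^{1/2}x\|$ for positive definite $A$, and $(t)_+:=\max\{t,0\}$. For a random variable $W$, set $\|W\|_q:=(\mathbb E|W|^q)^{1/q}$. Subscripted constants such as $C_\alpha$ depend only on their subscripts and may change from line to line.

## 2. Main Deterministic Inequality

For a symmetric positive definite $\Sigma\in\mathbb R^{d\times d}$, put

$$
H:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2},\qquad \mathcal D:=\|H-I_d\|_{op}.
$$

Positive definiteness is implicit in KBBC, whose statement also involves $\Sigma^{-1/2}$ and $\|\cdot\|_\Sigma$. When $\mathcal D\ge1$, the two upper bounds below are read as $+\infty$.

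**Theorem 2.1 (Deterministic Inequality; KBBC).** *For all observations, every such $\Sigma$ and every $\beta\in\mathbb R^d$,*

$$
\frac{\|\psi\|_\Sigma}{1+\mathcal D}\;\le\;\|\hat\beta-\beta\|_\Sigma\;\le\;\frac{\|\psi\|_\Sigma}{(1-\mathcal D)_+},
\qquad
\|\hat\beta-\beta-\psi\|_\Sigma\;\le\;\frac{\mathcal D\,\|\psi\|_\Sigma}{(1-\mathcal D)_+}. \tag{2}
$$

*Proof.* By (1), $\Sigma^{1/2}\psi=H\,\Sigma^{1/2}(\hat\beta-\beta)$. In an orthonormal eigenbasis of $H$ this reads $z_j=\lambda_ju_j$, where $z_j$ and $u_j$ are the coordinates of $\Sigma^{1/2}\psi$ and $\Sigma^{1/2}(\hat\beta-\beta)$, and $|\lambda_j-1|\le\mathcal D$. Hence $|z_j|\le(1+\mathcal D)|u_j|$ and, if $\mathcal D<1$,

$$
|u_j|=\frac{|z_j|}{\lambda_j}\le\frac{|z_j|}{1-\mathcal D},\qquad
|u_j-z_j|=\frac{|1-\lambda_j|}{\lambda_j}\,|z_j|\le\frac{\mathcal D\,|z_j|}{1-\mathcal D}.
$$

Square and sum over $j$. $\square$

The only tool is the spectral theorem, which is also what defines $\Sigma^{-1/2}$ in the statement.

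The shortest earlier proof that we know is the one in KBBC, anticipated in Kuchibhotla et al. (2018, Theorem 3.3 and Remarks 3.3–3.4). It first bounds the remainder by $\mathcal D$ times the unknown error. It then applies the reverse triangle inequality, solves for that error, and substitutes the answer into the first bound. Kuchibhotla (2018, Theorem 2.1) obtains a nonlinear version of the two-sided bound from the Banach fixed point theorem. Those arguments adapt to other norms, whereas ours uses the symmetry of $H$. In return, ours needs no intermediate inequality, and each of the three bounds is read off separately.

Diagonalizing a regression problem is classical; see, for example, the canonical form in Hoerl and Kennard (1970). The closest use of $H$ that we know is in Hsu, Kakade and Zhang (2014, Theorem 1 and Remark 10). They express the misspecification part of the error through $H^{-1}$ and bound $\|H^{-1}\|_{op}$.

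**The Best Constants for a Given Design.** If $\hat\Sigma$ is invertible, the relation $z_j=\lambda_ju_j$ gives

$$
\|\hat\beta-\beta\|_\Sigma^2=\sum_j\lambda_j^{-2}z_j^2,\qquad
\|\hat\beta-\beta-\psi\|_\Sigma^2=\sum_j(\lambda_j^{-1}-1)^2z_j^2 .
$$

As $\beta$ varies, $z$ takes every value in $\mathbb R^d$. The best multipliers of $\|\psi\|_\Sigma$ in (2) are therefore $1/\lambda_{\max}$, $1/\lambda_{\min}$ and $\max_j|\lambda_j^{-1}-1|$. They are finite even when $\mathcal D\ge1$. They equal the multipliers in (2) when $1-\mathcal D$ and $1+\mathcal D$ are both eigenvalues.

## 3. OLS under Variable Selection

For nonempty $M\subseteq\{1,\ldots,d\}$, let $X_{i,M}$, $\hat\Gamma_M$, $\hat\Sigma_M$ and $\Sigma_M$ be the corresponding subvectors and principal submatrices. Let $\hat\beta_M$ be an OLS estimator based on the covariates in $M$. Given a target $\beta_M\in\mathbb R^{|M|}$, define $\psi_M$, $H_M$ and $\mathcal D_M$ from these objects as above. We consider only those $M$ for which $\Sigma_M$ is positive definite.

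**Corollary 3.1 (KBBC).** *The inequalities (2) hold in all submodels simultaneously, and hence in any submodel $\hat M$ chosen from the data.*

*Proof.* Apply Theorem 2.1 to $(X_{i,M},Y_i)_{i\le n}$ for each $M$. $\square$

From now on the observations are random, and we make the canonical choices $\Sigma:=\mathbb E\hat\Sigma$ and $\beta_M:=\Sigma_M^{-1}\mathbb E\hat\Gamma_M$.

**A Caution about the Sandwich Norm.** Let $V:=\operatorname{Var}(\hat\Gamma-\hat\Sigma\beta)$. The first display in Corollary 4.3 of KBBC asserts the remainder bound of (2) in the norm $\|\cdot\|_{\Sigma V^{-1}\Sigma}$. That norm need not be diagonal in our coordinates, and the assertion can fail.

Take $n=d=2$, independent uniform signs $\xi_0,\xi_1,\xi_2$, and

$$
\hat\Sigma=\begin{pmatrix}1&\xi_0/2\\ \xi_0/2&1\end{pmatrix},\qquad \hat\Gamma=\begin{pmatrix}5\xi_1\\ \xi_2\end{pmatrix}.
$$

These arise from the design matrix $\sqrt2\,\hat\Sigma^{1/2}$ and the response vector $\sqrt2\,\hat\Sigma^{-1/2}\hat\Gamma$. Here $\Sigma=I_2$, $\beta=0$, $\mathcal D=1/2$ and $V=\operatorname{diag}(25,1)$, so the asserted bound is $\sqrt2$. But the second coordinate of $\hat\beta-\psi$ is $(\xi_2-10\xi_0\xi_1)/3$, so the remainder has norm at least 3.

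A valid bound in this norm, carrying the factor $\|V^{-1/2}\Sigma^{1/2}\|_{op}$, is given by Kuchibhotla, Rinaldo and Wasserman (2020, Theorem 1). Theorem 2.1 is unaffected.

## 4. Rates under Independence

To obtain rates from Corollary 3.1, one must bound $\mathcal D_M$ and $\|\psi_M\|_{\Sigma_M}$ for all $M$ at once. Suppose that the pairs $(X_i,Y_i)$ are independent, though not necessarily identically distributed. Write $\tilde X_{i,M}:=\Sigma_M^{-1/2}X_{i,M}$, and assume that for some $\alpha,K>0$,

$$
\mathbb E\exp\big(|\nu^\top\tilde X_{i,M}/K|^\alpha\big)\le2\quad\text{for all } i,\ M\text{ and unit vectors }\nu\in\mathbb R^{|M|}. \tag{3}
$$

Set $a_s:=s\log(9e^2d/s)$, $b_s:=s\log(5e^2d/s)$, and

$$
\kappa_M:=\sup_{\|\nu\|=1}\frac1n\sum_{i=1}^n\operatorname{Var}\big((\nu^\top\tilde X_{i,M})^2\big),\qquad
\mathfrak V_M:=\sup_{\|\nu\|=1}\frac1n\sum_{i=1}^n\operatorname{Var}\big(\nu^\top\tilde X_{i,M}Y_i\big).
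$$

The following is Proposition 5.1 of KBBC, with their leading constant 14 reduced to $\sqrt8$.

**Proposition 4.1.** *Assume (3) and fix $t>0$. With probability at least $1-3e^{-t}$, for all $M$, writing $s=|M|$,*

$$
\mathcal D_M\le\sqrt{\frac{8\kappa_M(t+a_s)}n}+\frac{C_\alpha K^2(\log 2n)^{2/\alpha}(t+a_s)^{\max\{1,2/\alpha\}}}{n}. \tag{4}
$$

*Suppose also that $\max_i\|Y_i\|_r\le K_{n,r}$ for some $r\ge2$ and $K_{n,r}>0$. Then with probability at least $1-3e^{-t}-t^{1-r}$, for all $M$,*

$$
\begin{aligned}
\|\psi_M\|_{\Sigma_M}\le{}&\sqrt{\frac{8\mathfrak V_M(t+b_s)}n}+\mathcal D_M\Big(\frac1n\sum_{i=1}^n\mathbb EY_i^2\Big)^{1/2}\\
&+\frac{KK_{n,r}}{n^{1-1/r}}\Big[C_\alpha(\log2n)^{1/\alpha}(t+b_s)^{\max\{1,1/\alpha\}}+C_{\alpha,r}\,t\,(b_s+\log n)^{1/\alpha}\Big].
\end{aligned} \tag{5}
$$

The proof is in Appendix A. We keep the nets, the union bound and the final decomposition of $\psi_M$ from KBBC. Their proof also relies on three substantial results:

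- the sub-Weibull maximal inequality of Kuchibhotla and Chakrabortty (2018, Theorem 3.4);
- the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.8);
- a moment inequality of Boucheron et al. (2005, Theorem 8).

We use none of these. The first is replaced by clipping the summands. The other two are replaced by counting: on average, at most one response exceeds $n^{1/r}K_{n,r}$ in absolute value.

## 5. Summary and Final Word

The deterministic inequality for OLS is the scalar relation $z_j=\lambda_ju_j$, summed over coordinates. This gives a proof of a few lines and shows what is lost by summarizing the design through $\mathcal D$ alone. Together with Appendix A, it leads from the normal equations to rates for all submodels using only the spectral theorem, nets of the sphere and Bernstein's inequality. We have not revisited the Berry–Esseen bounds or the bootstrap procedures of KBBC.

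## Appendix A. Proof of Proposition 4.1

We use two textbook facts.

*Bernstein's inequality* (Boucheron et al., 2013, Section 2.8). If $\zeta_1,\ldots,\zeta_n$ are independent and centered, with $|\zeta_i|\le b$ and $\sum_i\mathbb E\zeta_i^2\le v$, then $\mathbb P(|\sum_i\zeta_i|>\sqrt{2vx}+bx)\le2e^{-x}$ for all $x>0$.

*Nets* (Vershynin, 2012, Lemmas 5.2–5.4). There are sets $\mathcal A_s,\mathcal B_s$ of unit vectors in $\mathbb R^s$, of sizes at most $9^s$ and $5^s$, such that every symmetric matrix $A$ and every vector $w$ satisfy

$$
\|A\|_{op}\le2\max_{\nu\in\mathcal A_s}|\nu^\top A\nu|,\qquad \|w\|\le2\max_{\nu\in\mathcal B_s}|\nu^\top w|.
$$

One lemma serves for both (4) and (5). Truncation before applying Bernstein's inequality is standard (see Adamczak, 2008), and a similar exponential moment estimate for the large values appears in Adamczak and Bednorz (2015).

**Lemma A.1.** *Let $\gamma>0$ and $p:=\max\{1,1/\gamma\}$. Let $(W_i,U_i)_{i\le n}$ be independent pairs with $\mathbb E|W_i|<\infty$ and $\mathbb Ee^{|U_i|^\gamma}\le2$. Put $R:=\sum_i(|W_i|-|U_i|)_+$. For $x\ge1$, with probability at least $1-3e^{-x}$,*

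$$
\Big|\sum_i(W_i-\mathbb EW_i)\Big|\le\Big(2x\sum_i\operatorname{Var}W_i\Big)^{1/2}+C_\gamma(\log2n)^{1/\gamma}x^p+R+\mathbb ER .
$$

*Proof.* Let $\tau:=(2\log2n)^{1/\gamma}\ge1$, and let $W_i'$ be the point of $[-\tau,\tau]$ nearest to $W_i$. A 1-Lipschitz map does not increase variance. So Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$
\Big|\sum_i(W_i'-\mathbb EW_i')\Big|\le\Big(2x\sum_i\operatorname{Var}W_i\Big)^{1/2}+2\tau x. \tag{6}
$$

Set $S:=\sum_i|U_i|^\gamma\mathbf 1\{|U_i|>\tau\}$. Each nonzero term $y$ of $S$ lies in $[1,S]$, so $y^{1/\gamma}\le y^p\le yS^{p-1}$. Therefore

$$
\sum_i|W_i-W_i'|=\sum_i(|W_i|-\tau)_+\le R+\sum_i(|U_i|-\tau)_+\le R+S^p .
$$

Replacing $W_i'$ by $W_i$ in (6) thus adds at most $R+S^p+\mathbb ER+\mathbb ES^p$.

On $\{|U_i|>\tau\}$ we have $e^{|U_i|^\gamma/2}\le e^{|U_i|^\gamma}/(2n)$. By independence, $\mathbb Ee^{S/2}\le(1+1/n)^n\le e$. Hence $\mathbb ES^p\le C_\gamma$ and $\mathbb P(S>4x)\le e^{1-2x}\le e^{-x}$. The lemma follows because $2\tau x+(4x)^p+\mathbb ES^p\le C_\gamma(\log 2n)^{1/\gamma}x^p$. $\square$

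**Proof of (4).** For $|M|=s$ and $\nu\in\mathcal A_s$, apply the lemma with

$$
W_i=U_i=(\nu^\top\tilde X_{i,M}/K)^2,\qquad\gamma=\alpha/2,\qquad x=t+a_s .
$$

Then $R=0$, $\sum_i\operatorname{Var}W_i\le n\kappa_M/K^4$, and $\nu^\top(H_M-I_s)\nu=(K^2/n)\sum_i(W_i-\mathbb EW_i)$.

For each $s$ there are at most $(9ed/s)^s=e^{a_s-s}$ pairs $(M,\nu)$. The total failure probability is therefore at most $3e^{-t}\sum_{s\ge1}e^{-s}\le3e^{-t}$. The net bound for the operator norm gives (4). $\square$

**Proof of (5).** We may assume $t\ge1$, since otherwise the claim is empty. Put $B:=n^{1/r}K_{n,r}$ and $Z_i:=Y_i/B$, so that $\sum_i\mathbb E|Z_i|^r\le1$. For $|M|=s$ and $\nu\in\mathcal B_s$, apply the lemma with

$$
U_i=\nu^\top\tilde X_{i,M}/K,\qquad W_i=U_iZ_i,\qquad\gamma=\alpha,\qquad x=t+b_s .
$$

Here $\sum_i\operatorname{Var}W_i\le n\mathfrak V_M/(KB)^2$. There are at most $e^{b_s-s}$ pairs $(M,\nu)$ for each $s$, so the conclusion of the lemma holds for all pairs with probability at least $1-3e^{-t}$.

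To bound $R$, define

$$
N:=\#\{i:|Z_i|>1\},\qquad G:=\max_{i,\,M,\,\nu\in\mathcal B_{|M|}}\frac{|\nu^\top\tilde X_{i,M}|}{K(b_{|M|}+\log n)^{1/\alpha}},\qquad F:=GN\max_i|Z_i| .
$$

The variable $F$ does not depend on $(M,\nu)$, and

$$
R=\sum_i|U_i|(|Z_i|-1)_+\le(b_s+\log n)^{1/\alpha}F .
$$

We bound its three factors separately. First, $\|\max_i|Z_i|\|_r\le1$. Second, $\sum_i\mathbb P(|Z_i|>1)\le1$, so

$$
\mathbb Ee^N=\prod_i\big(1+(e-1)\mathbb P(|Z_i|>1)\big)\le e^{e-1}.
$$

Third, (3) and a union bound give, for $y\ge0$,

$$
\mathbb P(G^\alpha>1+y)\le\sum_{s=1}^d ne^{b_s-s}\cdot2e^{-(1+y)(b_s+\log n)}\le2e^{-y}.
$$

Take $q:=2r(r-1)$, so that $1/(r-1)=2/q+1/r$. Hölder's inequality yields $\|F\|_{r-1}\le\|G\|_q\|N\|_q\le C_{\alpha,r}$. Thus $\mathbb EF\le C_{\alpha,r}$ and $\mathbb P(F>tC_{\alpha,r})\le t^{1-r}$. Outside this last event,

$$
R+\mathbb ER\le2tC_{\alpha,r}(b_s+\log n)^{1/\alpha}\quad\text{for all }(M,\nu).
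$$

Now $\nu^\top\Sigma_M^{-1/2}(\hat\Gamma_M-\mathbb E\hat\Gamma_M)=(KB/n)\sum_i(W_i-\mathbb EW_i)$. By the net bound for vectors, $\|\Sigma_M^{-1/2}(\hat\Gamma_M-\mathbb E\hat\Gamma_M)\|$ is at most the right side of (5) without its $\mathcal D_M$ term.

Finally, $\mathbb E\hat\Gamma_M=\Sigma_M\beta_M$ gives

$$
\Sigma_M^{1/2}\psi_M=\Sigma_M^{-1/2}(\hat\Gamma_M-\mathbb E\hat\Gamma_M)-(H_M-I_s)\Sigma_M^{1/2}\beta_M,
$$

and

$$
\|\Sigma_M^{1/2}\beta_M\|^2=\frac1n\sum_i\mathbb EY_i^2-\frac1n\sum_i\mathbb E(Y_i-X_{i,M}^\top\beta_M)^2\le\frac1n\sum_i\mathbb EY_i^2 .
$$

These two displays supply the $\mathcal D_M$ term and prove (5). $\square$
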